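# Sharp data threshold for noiseless learning of deep many-head transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the perfect-learning transition of a causal softmax transformer of any depth, with all attention and feed-forward matrices learned jointly. The network has $L$ layers, $H\ge4$ heads of width $r$, and token dimension $D=Hr$. Its feed-forward blocks have width $mD$, for a fixed integer $m\ge2$, and an analytic non-polynomial activation. A student sees the teacher's exact output vector at every position of $P=\alpha D$ sequences of length $N\ge2$. Tokens and teacher weights may have any joint density. We prove that the probability of recovering the teacher's function jumps from zero to one at

$$\alpha_c=\max\Big\{\frac{(4+2m)L}{N},\ \frac{4r}{N(N-1)}\Big\},$$

up to a relative error $O(1/H)$ and three sequences, uniformly in $L$, $r$ and $N$. The threshold comes with a formula for the Jacobian rank at every data load, which also gives the interpolation threshold and the leading low-noise free energy for large $H$. For short contexts, interpolation and perfect learning are separate transitions, and the second does not depend on depth. The results are information-theoretic and do not supply a training algorithm.

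---

*Introduction.*— A transformer [1] is trained by predicting each token from the preceding ones. A basic question about this procedure is how much one prediction reveals about the weights, and how the answer depends on the context length. An and Huang [2] answered it for one linear attention head with a diagonal weight matrix. In their model a label with context length $N$ supplies $N$ constraints, so perfect recovery and the double descent peak both occur at $\alpha N=1$. They point to joint training as a next step. Here we find the corresponding law for a deep softmax transformer whose query, key, value, output and feed-forward matrices are all unknown.

Sharp thresholds for nonlinear attention have been derived in high-dimensional limits where only tied query–key weights are learned and the context length is fixed [3,4]. For richer architectures, memorization capacity [5–7] and the VC dimension under hard attention [8] are known up to constant or logarithmic factors. Other work recovers weights from the entire input–output function [9] or from chosen queries [10,11]. Generic-witness theorems apply to analytic models of any depth, but they use a number of examples proportional to the number $p$ of parameters [12,13]. We show that about $p/(ND)$ sequences are necessary and sufficient beyond a crossover context length, and we find the different law that holds below it.

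As in polynomial interpolation [14] and in capacity bounds for two-layer networks [15], we compute a generic rank at a convenient special configuration. The main observation is that in this computation the attention weights can be chosen freely, without regard to the scores that produce them. A combinatorial choice of weights then divides almost every output coordinate between the query–key matrices and the other parameters.

*Model.*— A sequence consists of tokens $x_1,\dots,x_N\in\mathbb R^D$, with $N\ge2$, $D=Hr$ and $H\ge4$. Layer $\ell=1,\dots,L$ performs the two updates

$$x_t\leftarrow x_t+\sum_{h=1}^H M_{\ell h}\sum_{s\le t}a^{\ell h}_{ts}\hat x_s,\qquad x_t\leftarrow x_t+U_\ell\,\sigma(G_\ell\hat x_t),\tag{1}$$

where

$$a^{\ell h}_{ts}=\frac{\exp(\hat x_s^\top W_{\ell h}\hat x_t)}{\sum_{s'\le t}\exp(\hat x_{s'}^\top W_{\ell h}\hat x_t)}.$$

Each head has $W=K^\top Q$ and $M=OV$, with $K,Q,V,O^\top\in\mathbb R^{r\times D}$. The feed-forward matrices are $G_\ell,U_\ell^\top\in\mathbb R^{mD\times D}$, with $m$ an integer. The activation $\sigma$ is real analytic on $\mathbb R$ and not a polynomial; GELU, SiLU and tanh qualify. The normalization is either $\hat x=x$ or $\hat x=x/\sqrt{\epsilon_0+\|x\|^2/D}$ with $\epsilon_0>0$. We write $\theta$ for all the weights.

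The label $y_t$ is the final value of $x_t$. If a known readout matrix has row differences spanning $\mathbb R^D$, observing $y_t$ is equivalent to observing the predicted next-token distribution. We consider two protocols. In each, $S$ is the number of labels and $\bar n$ is the mean number of tokens preceding a labelled token.

- **All-token:** every position is labelled, so $S=PN$ and $\bar n=(N-1)/2$. We assume $m\ge2$.
- **Last-token**, as in [2]: only position $N$ is labelled, so $S=P$ and $\bar n=N-1$. Any $m\ge0$ is allowed.

Let $Y_X(\theta)\in\mathbb R^{SD}$ collect the labels of a data set $X$. The teacher $\theta^*$ and $X$ have a joint Lebesgue density. This includes sequences that the teacher generates itself through $x_{t+1}=y_t+\text{Gaussian noise}$, provided the $y_t$ are observed. Below, $C$ and the constants in $O(\cdot)$ depend only on $m$, unless a limit at fixed size is being taken.

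*Counting bounds.*— Define

$$\mathcal R=\max_{X,\theta}\operatorname{rank}\partial_\theta Y_X(\theta).$$

A matrix with analytic entries on a convex domain attains its maximal rank almost everywhere. Hence $\mathcal R$ is almost surely the rank at the teacher. For the same reason, finitely many such matrices attain their maximal ranks simultaneously, a fact we use repeatedly.

The $D\times D$ matrices of rank $r$ form a manifold of dimension $d=2rD-r^2$. The number of parameters modulo the factorizations is therefore

$$p=2LHd+2LmD^2,$$

and $\mathcal R\le\min\{SD,p\}$.

There is a second obstruction. A matrix $W_{\ell h}$ affects the labels only through differences of scores, and the query at position $t$ has $t-1$ of these. Its Jacobian columns thus span at most $S\bar n$ dimensions. This holds in every layer under the all-token protocol, and in the last layer under the last-token protocol. Consequently,

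$$\mathcal R<p\quad\text{if}\quad P<P_*\equiv\frac PS\max\Big\{\frac pD,\frac d{\bar n}\Big\}.\tag{2}$$

Here $P/S$ is $1/N$ or $1$. Since $d=2rD(1-\frac1{2H})$, we have $(1-\frac1{2H})\alpha_cD\le P_*\le\alpha_cD$, where

$$\alpha_c=\begin{cases}\max\Big\{\dfrac{(4+2m)L}{N},\ \dfrac{4r}{N(N-1)}\Big\}&\text{(all-token)},\\[3mm]\max\Big\{(4+2m)L,\ \dfrac{2r}{N-1}\Big\}&\text{(last-token)}.\end{cases}\tag{3}$$

*Rank formula.*— Set

$$\eta=\min\Big\{\frac{L\bar n}{r},\ \frac1{2+m}\Big\}.$$

This will be the fraction of the output coordinates spent on the query–key matrices. In both protocols $\alpha=\alpha_c$ is equivalent to $\eta S=2LD$. For the all-token protocol define

$$\rho(\alpha)=\min\{\eta\alpha N,\,2L\}+\min\{(1-\eta)\alpha N,\,2(1+m)L\},\qquad\alpha_{\rm int}=\frac{2(1+m)L}{(1-\eta)N}.\tag{4}$$

**Theorem 1.** *Under the all-token protocol:*

*(a) $\rho(\alpha)-CL/H\le\mathcal R/D^2\le\rho(\alpha)$ for every $P$.*

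*(b) $\mathcal R=PND$ if $\alpha\le(1-C/H)\alpha_{\rm int}$.*

*(c) $\mathcal R=p$ if $P\ge(1+C/H)\alpha_cD+2$.*

*Part (c) also holds under the last-token protocol.*

The upper bound in (a) follows from the counting bounds, which give

$$\mathcal R/D^2\le\min\{\alpha N,\ 2(1+m)L+(L\bar n/r)\alpha N,\ (4+2m)L\}.$$

Because $1-\eta\ge(1+m)\eta$, the second term of $\rho$ saturates no later than the first. They saturate together when $\eta=1/(2+m)$. For either value of $\eta$, the displayed minimum is therefore at most $\rho$. The lower bounds rest on the next lemma and are completed in the Supplemental Material (SM).

*Free attention weights.*— Put all layers side by side on the same input:

$$y^\parallel_t=\sum_{\gamma}M_\gamma\bar x^\gamma_t+\sum_\ell U_\ell\sigma(G_\ell x_t),\qquad\bar x_t^\gamma=\sum_{s\le t}a^\gamma_{ts}x_s.$$

Here $\gamma=(\ell,h)$ runs over all heads, and the scores are $x_s^\top W_\gamma x_t$. The differential in $\theta$ is

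$$\begin{aligned}\delta y_t^\parallel={}&\sum_\gamma\Big[\delta M_\gamma\,\bar x_t^\gamma+M_\gamma\sum_{s\le t}a^\gamma_{ts}(x_s-\bar x_t^\gamma)\,x_s^\top\delta W_\gamma x_t\Big]\\&+\sum_\ell\Big[\delta U_\ell\,\sigma(G_\ell x_t)+U_\ell\operatorname{diag}\big(\sigma'(G_\ell x_t)\big)\delta G_\ell\,x_t\Big].\end{aligned}\tag{5}$$

Let $\mathcal J(X,\theta,a)$ be the linear map (5) at the labelled positions, where each $(a^\gamma_{ts})_{s\le t}$ is now an *arbitrary* probability vector.

**Lemma 1.** *$\mathcal R\ge\operatorname{rank}\mathcal J(X,\theta,a)$ for all $X$, $\theta$ and $a$.*

*Proof.* Take a minor of $\mathcal J$ that is nonzero somewhere. Substitute $a_{ts}=b_{ts}/\sum_{s'}b_{ts'}$ and clear denominators. The result is a polynomial in the variables $b$, whose coefficients are analytic in $(X,\theta)$ and not all identically zero.

A nontrivial integer combination of scores, over all heads, sequences and pairs $s\le t$, is a nonzero polynomial in $(X,\theta)$. To see this, give one head that occurs in it the matrix $W=e_1e_2^\top$ and set the others to zero. The surviving scores are distinct monomials in the tokens. There are countably many such combinations, so we can fix $(X,\theta)$ at which the scores are linearly independent over $\mathbb Q$ and one of the coefficients above is nonzero.

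Now put $b^\gamma_{ts}=\exp(\tau x_s^\top W_\gamma x_t)$. Distinct monomials in $b$ become exponentials in $\tau$ with distinct rates. These functions are linearly independent, so the minor is nonzero for some $\tau\neq0$. The corresponding $a$ are the true softmax weights after every $K$ is replaced by $\tau K$. Apart from changing $a$, this replacement only multiplies the $\delta Q$ columns by $\tau$. Thus the same minor of the true Jacobian of $y^\parallel$ is not identically zero.

By analyticity, it is nonzero at some normalized input $\hat X$, since normalized inputs fill an open set. Finally, multiply all $O_\gamma$ and $U_\ell$ in the deep network (1) by $\epsilon$. Its output is analytic in $(\epsilon,\theta)$ and equals $x_t+\epsilon y_t^\parallel(\hat X)$ up to terms of second order in $\epsilon$. Its Jacobian divided by $\epsilon$ converges to that of $y^\parallel$, so the minor is nonzero for small $\epsilon\ne0$. ∎

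Related devices appear in [5], which saturates the softmax to select tokens, and in [6], which uses the transcendence of $e$.

*Perfect learning.*— Call a predictor *perfect* if it agrees with the teacher, at the labelled positions, on every sequence of length $N$.

**Theorem 2.** *Under either protocol:*

*(a) If $P<(1-\frac1{2H})\alpha_cD$, every Borel learning rule returns a perfect predictor with probability zero.*

*(b) If $P\ge(1+C/H)\alpha_cD+3$, then almost surely every student of the form (1) with zero training error is perfect.*

*Proof.* Let $\mathcal M$ be the $p$-dimensional manifold of tuples $(W,M,U,G)$ in which all $W$ and $M$ have rank exactly $r$. The remaining students lie in finitely many manifolds of smaller dimension. Outside a null set, the map from $\theta$ to $\mathcal M$ is a submersion. Null sets in $\mathcal M$ therefore have probability zero.

(a) By (2), $\mathcal R<p$. By Theorem 1(c), there is a larger data set $X'$ for which $Y_{X'}$ is an immersion almost everywhere on $\mathcal M$. Success of the rule implies $Y_{X'}(\theta^*)=\psi(X,Y_X(\theta^*))$, where the Borel map $\psi$ lists its predictions on $X'$.

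For almost every $X$, the constant rank theorem covers $\mathcal M$, up to a null set, by countably many charts in which $Y_{X'}$ is injective and $Y_X$ depends only on the first $\mathcal R$ coordinates. In such a chart the last identity holds at no more than one point of each coordinate fiber. The fibers have dimension $p-\mathcal R\ge1$, so Fubini's theorem shows that success is a null event.

(b) We use the principle that one more generic measurement removes discrete ambiguities; compare [16]. The first $P-1$ sequences have $\mathcal R=p$. For almost every choice of them, some $p$ label coordinates define a map $f$ that is a local diffeomorphism almost everywhere on $\mathcal M$.

By Sard's theorem the critical values of $f$ form a null set, as does the image of the lower-dimensional manifolds. Almost every teacher is mapped outside both sets. All students that fit these sequences are then regular points of $f$ in a single fiber. They are isolated, and hence countable.

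By analyticity, each imperfect one disagrees with the teacher on almost every further sequence. Almost every $P$th sequence therefore excludes all of them. The set of pairs $(\theta^*,X)$ admitting an imperfect exact fit is the projection of a locally closed set, so it is measurable. Fubini's theorem shows that it is null. ∎

*Label noise.*— In this section we use the all-token protocol and add independent $\mathcal N(0,\Delta)$ noise to each label coordinate. Call the noisy labels $\tilde Y$.

**Corollary 1 (interpolation).** *If $\alpha\le(1-C/H)\alpha_{\rm int}$, then almost surely every sufficiently small perturbation of the teacher's labels can be fitted exactly. If $\alpha>\alpha_{\rm int}$ and $\Delta>0$, then almost surely no student fits $\tilde Y$.*

*Proof.* In the first case $Y_X$ is a submersion at the teacher, by Theorem 1(b). In the second case $\mathcal R\le\rho D^2<PND$, so the image of $Y_X$ is null by Sard's theorem. ∎

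The whole curve $\rho(\alpha)$ is a free energy. Let the teacher be drawn, independently of $X$, from a density $\pi$ with bounded support. The Bayes-optimal partition function is

$$Z=\int\pi(\theta)\,e^{-\|\tilde Y-Y_X(\theta)\|^2/2\Delta}\,d\theta.$$

**Corollary 2 (free energy).** *For almost every $X$, at fixed network and data size,*

$$\lim_{\Delta\to0}\frac{-2\,\mathbb E\ln Z}{D^2\ln(1/\Delta)}=\frac{\mathcal R}{D^2}=\rho(\alpha)+O(L/H).$$

*Proof.* Write $u=Y_X(\theta^*)$, $\delta=\sqrt\Delta$ and $[u]=\lfloor u/\delta\rfloor$. Then $-\mathbb E\ln Z=I(u;\tilde Y)+PND/2$, and

$$I(u;\tilde Y)=\operatorname{Ent}([u])-\operatorname{Ent}([u]\mid\tilde Y)+I(u;\tilde Y\mid[u]).$$

The last two terms stay bounded as $\Delta\to0$. Indeed, $[u]-[\tilde Y]$ is an integer vector with bounded second moment, and within a cell the signal-to-noise ratio is bounded.

A bounded random vector $v$ with a density in $\mathbb R^k$ satisfies $\operatorname{Ent}([v])=(k+o(1))\ln(1/\delta)$ [17]. Some $\mathcal R$ coordinates of $u$ have a joint density, so $\operatorname{Ent}([u])\ge(\mathcal R+o(1))\ln(1/\delta)$.

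Conversely, finitely many compact constant-rank charts carry all but $\epsilon$ of the prior mass. Their images meet at most a constant times $\delta^{-\mathcal R}$ cells. The whole support meets at most a constant times $\delta^{-PND}$ cells. Hence $\operatorname{Ent}([u])\le(\mathcal R+\epsilon PND+o(1))\ln(1/\delta)$ for every $\epsilon>0$. ∎

Finally, let the sequences be iid with a density, fix a generic teacher, and suppose $\mathcal R=p$. Let $J_\mu$ be the Jacobian of sequence $\mu$ in coordinates on $\mathcal M$, with $\mu=0$ a test sequence. Put $\Sigma=\sum_{\mu=1}^PJ_\mu^\top J_\mu$. Least squares linearized at the teacher has test error $\Delta\,\varepsilon$ per coordinate, where $\varepsilon=\mathbb E\operatorname{tr}(J_0\Sigma^{-1}J_0^\top)/(ND)$, possibly infinite.

**Corollary 3 (noise amplification).** *In this setting, $\varepsilon\ge\eta P_*/(P+1-P_*)$.*

*Proof.* This is a block version of the leverage argument of [18,19]. Restricting to $p'$ of the parameters can only decrease $\varepsilon$, because $v^\top\Sigma^{-1}v=\sup_w(2v\cdot w-w^\top\Sigma w)$. Suppose that each restricted $J_\mu$ has rank at most $b$, and set $\Lambda=J_0(\Sigma+J_0^\top J_0)^{-1}J_0^\top$.

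Then $J_0\Sigma^{-1}J_0^\top=\Lambda(I-\Lambda)^{-1}$, and exchangeability gives $\mathbb E\operatorname{tr}\Lambda=p'/(P+1)$. Jensen's inequality over $b$ eigenvalues, padded with zeros if necessary, yields

$$\varepsilon\ge\frac b{ND}\,\frac{p'/b}{P+1-p'/b}.$$

Take all parameters, so that $(p',b)=(p,ND)$, or only the query–key matrices, so that $(p',b)=(LHd,LH\binom N2)$. Both choices have $b/(ND)\ge\eta$, and one has $p'/b=P_*$. ∎

*Results.*— For large $H$ and $P$, the all-token phase diagram is organized by one context length,

$$N_c=1+\frac{2r}{(2+m)L}.$$

| | $N<N_c$ | $N\ge N_c$ |
|---|---|---|
| Interpolation ends at | $\dfrac{2(1+m)L}{N\,[1-L(N-1)/(2r)]}$ | $\dfrac{(4+2m)L}{N}$ |
| Perfect learning begins at | $\dfrac{4r}{N(N-1)}$ | $\dfrac{(4+2m)L}{N}$ |

For $N\ge N_c$ the two transitions coincide, as in [2], and only the total number of tokens matters. With the usual $m=4$, the threshold is $12LD$ tokens to leading order.

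For $N<N_c$ an intermediate phase opens, which has no counterpart in [2]. In it the network cannot fit noisy labels, yet clean labels do not determine it, because each head has seen too few score differences. In this regime the number of sequences needed for perfect learning falls quadratically with $N$. It is independent of the depth and the feed-forward width.

Under the last-token protocol, the law $\alpha N=1$ of [2] becomes $\alpha(N-1)=2r$. It holds while $N-1\le r/[(2+m)L]$. Beyond that point, a longer context does not lower the threshold.

Corollary 3 shows that the inverse-linear divergence found in [2] survives as a lower bound on the linearized all-token error, when $\alpha_c$ is approached from above.

*Concluding remarks.*— Up to corrections of order $1/H$, two counts govern noiseless learning of the network (1): output coordinates against all parameters, and score differences against the parameters of one query–key matrix. The constant $C$ has not been optimized, and the bounds need not meet for a fixed small number of heads. The proof does not cover repeated tokens from a finite vocabulary, rotary encodings or non-analytic activations. It also gives no control of the conditioning of the Jacobian. The test error at finite noise, and an upper bound matching Corollary 3, remain open.

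## Supplemental Material

We prove the lower bounds of Theorem 1 by constructing $(X,\theta,a)$ for Lemma 1.

### A. Independence of neurons

We include a proof of the following standard fact about ridge functions.

**Lemma 2.** *Let $g_1,\dots,g_J$ be nonzero, pairwise non-parallel vectors. If*

$$\sum_j\big[c_j\sigma(g_j\cdot x)+\sigma'(g_j\cdot x)\,v_j\cdot x\big]=0\quad\text{for all }x,$$

*then all $c_j$ and $v_j$ vanish.*

*Proof.* Infinitely many Taylor coefficients $\sigma_n$ at zero are nonzero. For such an $n\ge2J$, the part of degree $n$ gives

$$\sum_j(g_j\cdot x)^{n-1}(c_jg_j+nv_j)\cdot x=0.$$

Fix $j$. For each $i\ne j$, differentiate twice in a direction $u$ with $u\cdot g_i=0$ and $u\cdot g_j=1$. This removes term $i$. One such derivative sends $(g_j\cdot x)^k\,w\cdot x$ to $(g_j\cdot x)^{k-1}[kw+(w\cdot u)g_j]\cdot x$, and this operation is injective in $w$ for $k\ge1$. Hence $c_jg_j+nv_j=0$. Using two values of $n$ finishes the proof. ∎

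### B. Reduction to one output block

Let $O_{\ell h}$ be the inclusion of the $h$th block of $r$ output coordinates, and let $U_\ell=(I_D,\dots,I_D)$. Consider only perturbations in which the $h$th block of $\delta O_{\ell h}$ is zero. Output block $h$ of (5) then involves the following unknowns, for all $\ell$:

- $\delta W_{\ell h}$ and $\delta V_{\ell h}$;
- the $h$th blocks of $\delta O_{\ell h'}$ for $h'\ne h$;
- the rows of $\delta U_\ell$ in block $h$;
- the rows of $\delta G_\ell$ whose neurons feed block $h$.

These unknowns span $p/H$ dimensions, and no other output block involves them. Thus $\mathcal J$ is a direct sum of maps $\mathcal J_h$, which attain their maximal ranks simultaneously. It suffices to bound the rank of one $\mathcal J_h$ and multiply by $H$.

Fix $h$, and abbreviate $V_{\ell h}$ and $W_{\ell h}$ to $V_\ell$ and $W_\ell$. Split a token as $x=(k,q,\xi)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^{D-2r}$, and choose

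$$K_{\ell h}x=k,\qquad Q_{\ell h}x=q,\qquad V_\ell x=R_\ell(k+q).$$

For $h'\ne h$, let $V_{\ell h'}x$ be the first $r$ coordinates of $\xi$. Let the $LmD$ rows $g_j$ of the matrices $G_\ell$ act only on $\xi$, and be nonzero and pairwise non-parallel. These choices are possible because $H\ge4$.

Let $T$ be the cyclic shift $e_i\mapsto e_{i+1}$ of $\mathbb R^r$. We choose $R_\ell$ as follows.

- If $L\le r$, put $n=\min\{N-1,\lfloor r/L\rfloor\}$ and $R_\ell=T^{\ell n}$. As $\ell$ runs over all layers and $i$ over $n$ consecutive residues, the $R_\ell e_i$ are distinct basis vectors.
- If $L>r$, put $n=1$ and $R_\ell=\sum_{j=0}^{r-1}\ell^jT^j$. For fixed $i$, any $r$ of the vectors $R_\ell e_i$ form a Vandermonde basis.

The row of $\mathcal J_h$ for token $t$ and output coordinate $c$ is the sum of a *score term*, which contains the $\delta W_\ell$, and a *feature term* $w_c\cdot\phi_c(t)$. The vectors $w_1,\dots,w_r$ partition the remaining unknowns. The features $\phi_c(t)$ are

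$$\bar x_t^{\ell h},\qquad V_{\ell h'}\bar x_t^{\ell h'}\ (h'\ne h),\qquad\sigma(g_j\cdot x_t)\ (\text{all }j),\qquad\sigma'(g_j\cdot x_t)\,x_t\ (j\text{ feeding }c).$$

Also,

$$x^\top\delta W_\ell\,x'=k^\top A_\ell\,\xi'+q'^\top B_\ell\,\xi+\Gamma_\ell\big((k,q),(k',q')\big),$$

where $A_\ell,B_\ell\in\mathbb R^{r\times(D-2r)}$ are arbitrary and the bilinear form $\Gamma_\ell$ ranges over a space of dimension $3r^2$.

Call the $\Gamma_\ell$, together with the entries of $w_c$ that multiply $(k,q)$ components, the *corner* unknowns. They are set to zero until Sec. F. Each $w_c$ then has

$$f_0=2(1+m)LD-(3+2m)Lr$$

entries, of which $f_1=2Lm(D-r)$ are feed-forward entries. Note that $f_0-f_1\le2LD$.

### C. Triangular form

Each token is of one of three kinds:

- *blank*, with $k=q=0$;
- *type A with color $i$*, with $(k,q)=(e_i,0)$;
- *type B with color $i$*, with $(k,q)=(0,e_i)$.

The first token of each sequence is blank. Every labelled token $t\ge2$ has a *window* $I_t$, with $t\in I_t\subset\{2,\dots,t\}$. For a blank token $I_t=\{t\}$. For a colored token, the window consists of tokens of its own type, with distinct colors among $n$ consecutive residues.

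The weights of the heads $(\ell,h)$ at $t$ have support exactly $\{1\}\cup I_t$, and those of the other heads have support $\{1,t\}$. There is one exception. If $L>r$, only $r$ chosen layers are *active* at a colored token, and the heads $(\ell,h)$ of the other layers put all their weight on token 1. In every other case all layers are active.

Put $\zeta^\ell_{ts}=(x_s-x_1)^\top\delta W_\ell x_t$. The score term at token $t$ equals

$$\sum_{\ell\text{ active}}\ \sum_{s\in I_t}V_\ell(x_s-x_1)\;a^{\ell h}_{ts}\Big(\zeta^\ell_{ts}-\sum_{s'\in I_t}a^{\ell h}_{ts'}\zeta^\ell_{ts'}\Big).\tag{6}$$

It vanishes at blank tokens. At a colored token, the vectors $V_\ell(x_s-x_1)$ in (6) form a basis of a coordinate subspace. Call the rows $(t,c)$ in that subspace *occupied*, and all other rows *free*. Free rows do not involve any $\delta W_\ell$.

The matrix $\operatorname{diag}(a)-aa^\top$ on $I_t$ is invertible, because the weights on $I_t$ are positive and sum to less than one. Invertible operations on the occupied rows therefore turn their score terms into the individual quantities

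$$\zeta_{ts}^\ell=(A_\ell\xi_t)_{i(s)}\quad\text{(type A)},\qquad\zeta^\ell_{ts}=\big(B_\ell(\xi_s-\xi_1)\big)_{i(t)}\quad\text{(type B)},\tag{7}$$

where $i(\cdot)$ denotes the color.

The matrix is now block triangular. It has one diagonal *score block* for each of the $2Lr$ rows of the matrices $A_\ell,B_\ell$. It also has one diagonal *feature block* for each $c$, formed by the free rows $(t,c)$. Its rank is at least the sum of the ranks of these blocks. Under the all-token protocol, we retain only $\min\{P,f_1\}$ first-token rows in each feature block.

**Lemma 3.** *For generic $\xi$ and generic weights with the given supports, each feature block has rank $\min\{f_0,\text{ number of retained rows}\}$.*

*Proof.* It suffices to achieve this rank for one $c$ at a time. By Lemma 2, the feed-forward features span $\mathbb R^{f_1}$ as $\xi$ varies. We can therefore choose the first tokens so that their retained rows are independent.

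Treat the other tokens in causal order. Suppose $(t,c)$ is free and some $w\ne0$ annihilates the rows chosen so far. We claim that $w\cdot\phi_c(t)$ does not vanish identically in $\xi_t$ and the weights at $t$.

Moving weight from token 1 to token $t$ in a single head changes this expression by a multiple of $w^\gamma\cdot(\xi_t-\xi_1)$. Here $w^\gamma$ is the part of $w$ belonging to that head, padded with zeros if needed. Identical vanishing thus forces every $w^\gamma$ to be zero. Lemma 2 then forces the feed-forward part to be zero, a contradiction.

So the new row can be made to increase the rank. This choice does not change the earlier rows. ∎

### D. Balanced windows

Put $\nu=\eta S/(2L)$.

**Lemma 4.** *The colors and windows can be chosen so that every score block has $\nu+O(r)$ rows and every coordinate $c$ has $\eta S+O(Lr)$ occupied rows. For generic $\xi$, every score block then has maximal rank.*

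*Proof.* Tokens that are not assigned a color below are blank.

*All-token protocol, $L\le r$.* Positions $2,\dots,N$ of a sequence contain $\kappa=\lfloor(N-1)/n\rfloor$ disjoint segments of length $n$. Take $u=\lfloor\nu r/[n(n+1)]\rfloor$ pairs of segments for each of the two types. There are enough segments, meaning $4u\le P\kappa$, provided

$$\eta N\le\frac{\kappa nL(n+1)}{2r}.$$

If $n=N-1$, the right side is $NL\bar n/r$, and the inequality holds. Otherwise $L(n+1)>r$ and $N\le(\kappa+1)n\le2\kappa n$. The right side then exceeds $N/4$, while $\eta\le1/4$ because $m\ge2$.

In the $j$th pair of each type, color one segment $jn+1,\dots,jn+n$ modulo $r$, and color the other in the reverse order. The window of a token is the part of its segment up to and including itself.

The token in place $v$ of a segment has a window of size $v$ and belongs to $n+1-v$ windows. In the partner segment, the same color is in place $n+1-v$. Each color of a pair therefore occurs $n+1$ times as $i(s)$ and $n+1$ times as $i(t)$ among the pairs $s\in I_t$. Each color is used by $un/r+O(1)$ pairs of each type. Its total count in either role and either type is thus $\nu+O(r)$.

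*Last-token protocol, $L\le r$.* Take $u=\lfloor\nu r/n\rfloor$ sequences for each type. We have $2u\le P$, since $Ln/r\ge\min\{L(N-1)/r,\,1/2\}\ge\eta$. In the $j$th sequence of each type, color the last $n$ tokens $j+1,\dots,j+n$ and let them form the last token's window. Again each color occurs $un/r+O(n)=\nu+O(r)$ times in either role.

In both of these cases, (7) gives the stated size of the score blocks. Coordinate $c$ is occupied once for each layer $\ell$ and each pair $s\in I_t$ with $i(s)=c-\ell n$. This gives $2L\nu+O(Lr)$ occupied rows.

*Either protocol, $L>r$.* For each type and color, take $\lfloor L\nu/r\rfloor$ labelled tokens that are not first tokens. Enough exist, because the total is at most $\eta S\le S/2$. For each type and color, assign the active layers to these tokens cyclically, $r$ at a time. Each score block gets $\nu+O(1)$ rows, and each coordinate has $\eta S+O(r)$ occupied rows.

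In all three constructions, the rows of a score block are either vectors $\xi_t$ for distinct tokens $t$, or vectors $\xi_s-\xi_1$ for distinct non-first tokens $s$. They have maximal rank generically. ∎

### E. Counting the rank

Each score block has $\nu+O(r)$ rows and $D-2r$ columns. Before any first-token rows are discarded, each feature block has $(1-\eta)S+O(Lr)$ rows and $f_0$ columns.

*Part (a).* Rows are discarded only if $P>f_1$. In that case, since $\eta\le1/4$ and $S\ge2P$, the number of other free rows in a feature block is at least

$$(1-\eta)S-P-O(Lr)\ \ge\ P/2-O(Lr)\ \ge\ 2LD-O(Lr).$$

The last step uses $m\ge2$. The block therefore still has rank $f_0-O(Lr)$. In all cases,

$$\operatorname{rank}\mathcal J_h\ge2Lr\min\{\nu,D\}+r\min\{(1-\eta)S,\,2(1+m)LD\}-O(Lr^2).$$

Multiplying by $H$ and using $S=\alpha ND$ gives $\mathcal R\ge D^2[\rho-O(L/H)]$.

*Part (b).* The hypothesis says $(1-\eta)S\le(1-C/H)\,2(1+m)LD$. Since $1-\eta\ge(1+m)\eta$, it implies $\nu\le D-Cr$. For $C\ge1$ it also implies

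$$P\le S/2\le(1-C/H)(2+m)LD\le f_1,$$

so no row is discarded. For large enough $C$, every diagonal block has at most as many rows as columns. All rows are then independent, and $\mathcal R=SD$.

*Part (c), without the corner unknowns.* Under either protocol, apply the construction to $\lceil(1+C_0/H)\alpha_cD\rceil$ sequences, with $C_0$ a large constant. Then $\nu\ge D+C_0r$ and $(1-\eta)S\ge2(1+m)L(D+C_0r)$.

If first-token rows were discarded, the other free rows in a block number at least

$$(\tfrac12-\eta)S-O(Lr)\ \ge\ \eta S-O(Lr)\ \ge\ 2LD\ \ge\ f_0-f_1.$$

Hence every diagonal block has full column rank.

### F. The corner unknowns

Keep the sequences just constructed and restore the corner unknowns. We add short *pieces*, which are runs of consecutive tokens that attend only within the run. Under the last-token protocol each piece ends a separate sequence. Consider an element of the kernel of $\mathcal J_h$.

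*Step 1: values.* For each layer $\ell$ and each of the $2r$ basis vectors $z$ of the $(k,q)$ space, add two pieces $(0,z)$. At the second token all heads attend only to the first token, except that in one of the two pieces head $(\ell,h)$ attends only to the second. Point masses have no score term. The difference of the two outputs is $\delta V_\ell z$, which must therefore vanish.

*Step 2: feed-forward weights.* Each $w_c$ now has only $2Lmr$ corner entries left, all coming from the $\delta G_\ell$. The free rows of Sec. E determine its other entries from these. The admissible $w_c$ thus form a space of dimension at most $2Lmr$, in which every nonzero vector has a nonzero feed-forward part.

Add $2Lmr$ pieces $(0,x)$ with generic $x\in\mathbb R^D$ and all heads on the first token. Only the feed-forward features are nonzero. By Lemma 2, each piece lowers the dimension of every admissible space that is not yet zero. Hence all $w_c=0$.

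*Step 3: scores.* We extend the two-token probe of [10]. Suppose first that $L\le r$. Take $v=v'=\lceil n/2\rceil$ under the all-token protocol, and $v=n$, $v'=1$ under the last-token protocol. In both cases $v+v'\le N$.

Divide the bases of the $k$ space and of the $q$ space into groups of at most $v$ consecutive vectors. Separately, divide them into groups of at most $v'$ vectors. For each group $z_1,z_2,\dots$ of the first kind and each group $z_1',z_2',\dots$ of the second, add the piece

$$(z_1'+z_1,\ z_1'+z_2,\ \dots,\ z_1',\ z_2',\ \dots).$$

In every head $(\ell,h)$, each token $z'_j$ puts positive weight exactly on the tokens from the start of the piece through $z_1'$. The vectors $V_\ell z_i$ are independent. Equation (6), with $z_1'$ in the role of $x_1$, gives $z_i^\top\delta W_\ell z_j'=0$. Hence every $\Gamma_\ell=0$. These pieces use $O(r^2/n)$ labels.

If $L>r$, take $v=v'=1$ and repeat the construction for $\lceil L/r\rceil$ groups of at most $r$ active layers, with point masses in the other layers. This uses $O(Lr)$ labels.

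Now all $w_c$ and $\Gamma_\ell$ vanish, so the score blocks of Sec. E force $A_\ell=B_\ell=0$. Therefore $\operatorname{rank}\mathcal J_h=p/H$.

It remains to count the extra sequences. The pieces use $O(Lr+r^2/\bar n)$ labels in total, because $n\ge\min\{\bar n,\,r/(2L)\}$. At $\alpha=\alpha_c$ the number of labels is $Hr\max\{(4+2m)L,\,2r/\bar n\}$, so the pieces amount to a fraction $O(1/H)$ of it. Under the all-token protocol they can be packed so that all but one of the extra sequences are more than half full.

Under either protocol, $(1+C/H)\alpha_cD+2$ sequences therefore suffice. Since $\mathcal R$ is nondecreasing in $P$, this completes the proof of Theorem 1. ∎
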